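# A Short Proof of the Abstract Inductive Invariant Principle and of Its Link with Fixpoint Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a monotonic function on a complete lattice and an abstract domain given by a Galois insertion. Ranzato showed that a property has an inductive proof in the domain exactly when it follows from the least fixpoint of the best correct approximation, and he characterized fixpoint completeness by the existence of such proofs. We derive both results, at full strength, from a single equality between principal filters. The argument treats the two directions of each equivalence together and does not use fixpoint soundness. We also give direct proofs for the two applications. For programs over linear arithmetic, the existence of an invariant made of constants or of rational affine equalities is decidable, provided that the initial states are enumerable and two inclusion tests are decidable. The original statement, which omits these tests, is false. For disjunctive domains inducing a well-quasiorder on states, the co-inductive synthesis algorithm and the algorithm of Padon et al. are instances of one scheme, all of whose runs give the same output.

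## 1 Introduction

To show that a transition system never leaves a set $P$ of safe states, one exhibits an *inductive invariant*: a subset of $P$ that contains the initial states and is closed under transitions. Verification tools search for such a set inside a restricted family $A$, typically a domain of abstract interpretation [2]. This raises three questions. Which properties can be proved by invariants in $A$? When is every true property among them? Can the invariants be computed?

Ranzato [15] answers the first two questions for domains with best approximations. His *abstract inductive invariant principle* [15, Lemma 3.2] identifies the provable properties with the consequences of the least fixpoint of the best abstract transformer. His characterization theorem [15, Theorem 3.6] states that truth and provability agree on the properties expressible in $A$ iff $A$ is fixpoint complete in the sense of [6], and that they agree on all properties iff $A$ is strongly fixpoint complete. We take these two statements together as the main theorem of [15]. They are followed there by applications to two numerical domains and to co-inductive synthesis. All numbering and all comments on [15] refer to its arXiv text of April 2020.

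***Main Contributions.*** Section 3 proves the main theorem under its original hypotheses: a complete lattice, a monotonic function and a Galois insertion. The provable properties form a principal filter, and so do the true ones. Restricting to $A$ keeps both filters principal, and two principal filters are equal iff their generators are.

The only earlier proof of the characterization known to us is the one in [15]. It establishes four implications separately, two of them by choosing a test property and then invoking fixpoint soundness. Our proof needs neither step, and it remains valid when the concrete least fixpoint is replaced by an arbitrary element. The fact that a least abstract invariant exists and proves whatever the others prove is well known; see [19] and [10, Section 3.2]. The simplification lies in reading the characterization off this fact.

The applications, whose proofs in [15] are considerably longer, can also be shortened.

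- Section 4 treats Kildall's and Karr's domains by one argument, with no case analysis on program commands. We do not prove Theorems 4.1 and 4.3 of [15] as printed: they allow all recursively enumerable initial sets and all recursive properties, and we show that this problem is undecidable. We prove them, for a larger class of programs, after adding the hypothesis that two inclusion tests are decidable. Both tests are special cases of the problem itself.
- Section 5 proves the equivalence of the two synthesis algorithms in [15, Theorem 5.5], under the same disjunctivity and well-quasiorder assumptions. The abstract transition systems, adjoint closures and fixpoint identities leading up to that theorem are replaced by one set identity and one loop invariant.

No result of [15] is used. Beyond textbook facts, the only external result is the decidability of linear arithmetic, which is needed only in Section 4.

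## 2 Background

### 2.1 Order Theory

The *principal filter* of an element $x$ of a poset is ${\uparrow}x \triangleq \{y \mid x\le y\}$. Since $x$ is the least element of ${\uparrow}x$, we have the familiar rule of indirect equality:

$$
{\uparrow}x={\uparrow}y \;\Leftrightarrow\; x=y. \tag{1}
$$

We use the Knaster–Tarski theorem [18] in this form: a monotonic function $g$ on a complete lattice has a least fixpoint $\mathsf{lfp}(g)$, which is also the least $x$ with $g(x)\le x$. To see this, let $p$ be the meet of all such $x$. For each of them $g(p)\le g(x)\le x$, so $g(p)\le p$. Then $g(g(p))\le g(p)$, so $p\le g(p)$.

### 2.2 Abstract Domains

A *Galois insertion* (GI) $(C,\alpha,\gamma,A)$ consists of a complete lattice $C$, a poset $A$, and monotonic maps $\alpha:C\to A$ and $\gamma:A\to C$ such that $\alpha\gamma=\mathrm{id}$ and $c\le\gamma(a)\Leftrightarrow\alpha(c)\le a$. This last condition, the adjunction law, can be written as

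$$
\gamma^{-1}({\uparrow}c)={\uparrow}\alpha(c). \tag{2}
$$

The poset $A$ is then a complete lattice, in which the join of $S$ is $\alpha(\bigvee\gamma(S))$. The *best correct approximation* (bca) of a monotonic $f:C\to C$ is $\alpha f\gamma$.

When $C=\wp(\Sigma)$, we view $A$ as a family of subsets of $\Sigma$ closed under arbitrary intersections, so that in particular $\Sigma\in A$. Then $\alpha(X)$ is the least member of $A$ containing $X$.

### 2.3 Transition Systems

Given a transition relation on a set $\Sigma$ of states, $\mathsf{post}(X)$ is the set of successors of states in $X$, and $\widetilde{\mathsf{pre}}(X)$ is the set of states whose successors all lie in $X$. Both maps are monotonic, and $\mathsf{post}(X)\subseteq Y$ iff $X\subseteq\widetilde{\mathsf{pre}}(Y)$.

Fix initial states $\Sigma_0\subseteq\Sigma$ and a property $P\subseteq\Sigma$. A set $I$ is *closed* if $\Sigma_0\cup\mathsf{post}(I)\subseteq I$. It is an *inductive invariant* for $\langle\Sigma_0,P\rangle$ if it is closed and $I\subseteq P$.

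## 3 Abstract Inductive Invariants

Let $(C,\alpha,\gamma,A)$ be a GI and let $f:C\to C$ be monotonic. The properties that can be proved by an abstract inductive invariant form the set

$$
\mathrm{Prov}\triangleq\{c\in C\mid \exists a\in A.\ f\gamma(a)\le\gamma(a)\le c\}.
$$

The domain is *fixpoint complete* for $f$ if $\alpha(\mathsf{lfp}(f))=\mathsf{lfp}(\alpha f\gamma)$. It is *strongly fixpoint complete* if $\mathsf{lfp}(f)=\gamma(\mathsf{lfp}(\alpha f\gamma))$.

**Theorem 3.1 (Invariant Principle and Fixpoint Completeness).** *Let $(C,\alpha,\gamma,A)$ be a GI, let $f:C\to C$ be monotonic, and put $m\triangleq\mathsf{lfp}(\alpha f\gamma)$. Let $r$ be any element of $C$.*

- (a) *For all $c\in C$: $\ \gamma(m)\le c\Leftrightarrow c\in\mathrm{Prov}$.*
- (b) *For all $a\in A$: $\ m\le a\Leftrightarrow\gamma(a)\in\mathrm{Prov}$.*
- (c) *$r=\gamma(m)$ iff $\ \forall c\in C.\ \big(r\le c\Leftrightarrow c\in\mathrm{Prov}\big)$.*
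- (d) *$\alpha(r)=m$ iff $\ \forall a\in A.\ \big(r\le\gamma(a)\Leftrightarrow\gamma(a)\in\mathrm{Prov}\big)$.*

*Proof.* By adjunction, $f\gamma(a)\le\gamma(a)$ means $\alpha f\gamma(a)\le a$, and by Knaster–Tarski $m$ is the least such $a$. Since $\gamma$ is monotonic,

$$
\mathrm{Prov}={\uparrow}\gamma(m). \tag{3}
$$

This is (a). By (2), $\gamma^{-1}(\mathrm{Prov})={\uparrow}\alpha\gamma(m)={\uparrow}m$, which is (b). The quantified conditions in (c) and (d) are the leftmost equalities below:

$$
\begin{aligned}
{\uparrow}r=\mathrm{Prov}
&\;\Leftrightarrow\; {\uparrow}r={\uparrow}\gamma(m)
\;\Leftrightarrow\; r=\gamma(m)
&&\text{[by (a), (1)]}\\
\gamma^{-1}({\uparrow}r)=\gamma^{-1}(\mathrm{Prov})
&\;\Leftrightarrow\; {\uparrow}\alpha(r)={\uparrow}m
\;\Leftrightarrow\; \alpha(r)=m
&&\text{[by (2), (b), (1)].}\qquad\square
\end{aligned}
$$

Points (a) and (b) are the two parts of [15, Lemma 3.2]. For $r=\mathsf{lfp}(f)$, points (c) and (d) are the two parts of [15, Theorem 3.6], which characterize strong and ordinary fixpoint completeness respectively. Since $r$ is arbitrary, the soundness inequality $\alpha(\mathsf{lfp}(f))\le m$ plays no role.

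**Example 3.2.** Let $C=\wp(\mathbb Z)$, let $A$ consist of $\varnothing$, the singletons and $\mathbb Z$, and let $f(X)=\{0\}\cup\{x+2\mid x\in X\}$. Then $r=\mathsf{lfp}(f)=2\mathbb N$ and $m=\mathbb Z$. The filters ${\uparrow}r$ and $\mathrm{Prov}=\{\mathbb Z\}$ differ: the property $x\ne1$ is true but not provable. Their restrictions to $A$ coincide, because $\alpha(r)=\mathbb Z$. So $A$ is fixpoint complete for $f$, but not strongly. $\square$

## 4 Abstract Inductive Invariants of Programs

Let $\mathbb V$ be $\mathbb Z$ or $\mathbb Q$. A *linear formula* is a Boolean combination of affine equalities and inequalities with rational coefficients. We use the following classical result.

> **(LA)** Satisfiability of linear formulae is decidable over $\mathbb Z$ (Presburger [14]) and over $\mathbb Q$ (Fourier–Motzkin elimination, see [17]).

A solution of a satisfiable formula can then be found by enumeration.

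A *linear program* has a finite set $Q$ of nodes, $n$ variables ranging over $\mathbb V$, and finitely many edges $q\to q'$. Each edge is labelled by a linear formula $t(\vec x,\vec x')$ relating old and new values. The set of states is $\Sigma=Q\times\mathbb V^n$, and $X_q\subseteq\mathbb V^n$ denotes the component of $X\subseteq\Sigma$ at the node $q$. We call $X$ *linear* if each $X_q$ is given by a linear formula.

Parallel affine assignments, nondeterministic assignments and Boolean combinations of linear guards are all linear formulae. Hence linear programs include the classes $\mathcal C_{\mathrm{Const}}$ and $\mathcal C_{\mathrm{Aff}}$ of [15].

### 4.1 Kildall's and Karr's Domains

Throughout Section 4, $A$ is one of the following domains.

- $\mathrm{Const}$ [9], over $\mathbb Z$ or $\mathbb Q$: each component is empty or is defined by equations $x_i=k$.
- $\mathrm{Aff}$ [8], over $\mathbb Q$: each component is empty or is defined by affine equations.

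Members of $A$ are represented by their equations, with $1=0$ for an empty component. The *Monniaux problem* [3] asks, given a program, $\Sigma_0$ and $P$, whether $A$ contains an inductive invariant for $\langle\Sigma_0,P\rangle$. We need two elementary facts.

(i) *For finite $S$, the set $\alpha(S)$ is computable.* Its component at $q$ is empty if $S_q$ is. Otherwise, for $\mathrm{Const}$, keep the equations $x_i=k$ shared by all points of $S_q$. For $\mathrm{Aff}$, take a basis of the space of all $(\vec u,b)$ such that $\vec u\cdot\vec v+b=0$ for every $\vec v\in S_q$.

(ii) *A strictly ascending chain in $A$ has at most $(n+1)|Q|$ steps.* Each step increases the dimension of some component, which ranges from $-1$, for the empty set, to $n$. For $\mathrm{Const}$, the dimension is the number of unconstrained variables.

The following procedure collects states that every closed member of $A$ must contain.

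> **Procedure Grow**
>
> 1. Set $S:=\varnothing$.
> 2. While there is a state $s\in\big(\Sigma_0\cup\mathsf{post}(\alpha(S))\big)\setminus\alpha(S)$, add one such $s$ to $S$.
> 3. Return $\alpha(S)$.

The procedure is not new. Adding one witness at a time is the method of Reps, Sagiv and Yorsh [16] for computing best transformers. It is applied to invariants in [5, 19] and has a precursor in Houdini [4]. For $\mathrm{Aff}$, Müller-Olm and Seidl [12] propagate individual points, and Hetzl and Zivota [7] decide a related problem on formula equations by iteration. Here the method makes it unnecessary to work out a bca for each command and each domain.

**Theorem 4.1 (Decidability and Synthesis in Const and Aff).** *Suppose we are given a linear program, an enumeration of $\Sigma_0$, and procedures that decide, for $I\in A$,*

$$
\Sigma_0\subseteq I \qquad\text{and}\qquad I\subseteq P. \tag{4}
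$$

*Then Grow is effective and, after at most $(n+1)|Q|$ additions, returns the least closed set $M\in A$. The Monniaux problem is decided by testing $M\subseteq P$, and in the positive case $M$ is the least inductive invariant in $A$. The hypotheses hold whenever $\Sigma_0$ and $P$ are linear, in particular when they belong to $A$.*

*Proof.* By (i) we can compute $I=\alpha(S)$. If $\Sigma_0\not\subseteq I$, enumerating $\Sigma_0$ yields a state outside $I$. Otherwise, a suitable $s$ exists iff, for some edge $q\to q'$ with label $t$, the linear formula

$$
\vec x\in I_q\ \wedge\ t(\vec x,\vec x')\ \wedge\ \vec x'\notin I_{q'}
$$

is satisfiable, and a solution gives $s=(q',\vec x')$. So step 2 is effective by (LA). Each addition strictly enlarges $\alpha(S)$, and (ii) gives the bound.

The output $M$ is closed, by the exit condition. Let $J\in A$ be any closed set. If $S\subseteq J$ then $\alpha(S)\subseteq J$, so the next state added lies in $\Sigma_0\cup\mathsf{post}(J)\subseteq J$. Hence $S\subseteq J$ throughout, and $M\subseteq J$. Consequently some closed member of $A$ lies within $P$ iff $M$ does.

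Finally, linear sets are enumerable, and inclusions between them are decidable by (LA). $\square$

For $\mathcal C_{\mathrm{Aff}}$ with $\Sigma_0,P\in\mathrm{Aff}$, Gaussian elimination can replace (LA). Every query then splits into systems of equations with a single disequation $\ell\neq0$, so one solves the equations and checks whether $\ell$ vanishes on all solutions. For $\mathcal C_{\mathrm{Const}}$, any proof must decide integer feasibility: from unconstrained initial values, the target of a single edge guarded by a system of linear inequalities can be proved unreachable iff that system has no integer solution.

**Example 4.2.** Take one node, $\Sigma_0=\{(0,0)\}$, and a self-loop labelled $x_1\ne5\wedge x_1'=x_1+1\wedge x_2'=x_2+2$. In $\mathrm{Aff}$, Grow adds $(0,0)$, then $(1,2)$, and returns the line $x_2=2x_1$. $\square$

**Remark 4.3.** The synthesis claims of [15] concern its algorithm AInv, which is the usual ascending iteration (compare [20, Theorem 3.3]):

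$$
I^0=\alpha(\Sigma_0),\qquad I^{k+1}=\alpha\big(\Sigma_0\cup\mathsf{post}(I^k)\big).
$$

It fails as soon as an iterate is not contained in $P$, and otherwise returns the first closed iterate. We follow the proof of [15, Corollary 3.5] here. The pseudocode displayed there omits $\Sigma_0$ from the update, and so diverges on the self-loop $x:=x+1$ with $\Sigma_0=\{0\}$ and $P=\Sigma$.

This algorithm is also correct under the hypotheses of Theorem 4.1. Let $X$ be $\Sigma_0$ or $\Sigma_0\cup\mathsf{post}(I)$, for a given $I\in A$. If step 2 of Grow takes its states from $X\setminus\alpha(S)$, it is effective and terminating as before. It ends with $S\subseteq X\subseteq\alpha(S)$, so it returns $\alpha(X)$. Thus the iterates are computable. By induction they ascend and stay within $M$, so by (ii) they reach a closed set, which must be $M$. An iterate therefore escapes $P$ iff $M$ does.

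Taking $\Sigma_0=\varnothing$ shows that the bca of every linear edge is computable. This includes negated equality guards in $\mathrm{Aff}$, whose bca is conjectured in [15, Section 4.2] to be uncomputable. $\square$

### 4.2 Why the Inclusion Tests Are Needed

For a program without edges and $I\in A$, the Monniaux problem for $\langle\Sigma_0,I\rangle$ asks whether $\Sigma_0\subseteq I$, and the problem for $\langle I,P\rangle$ asks whether $I\subseteq P$. Hence decidability of (4) is necessary as soon as members of $A$ are admitted as initial sets and as properties.

Theorems 4.1 and 4.3 of [15] assume only that $\Sigma_0$ is recursively enumerable and $P$ is recursive. This is not enough.

**Proposition 4.4.** *For both $\mathrm{Const}$ and $\mathrm{Aff}$, the Monniaux problem is undecidable in each of the following settings:*

- (a) *$\Sigma_0\in A$ and a recursive $P$ are suitably fixed, and the input program is a single constant assignment;*
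- (b) *the program has no edges, $P=\varnothing$, and the input is an algorithm deciding membership in $\Sigma_0$.*

*Proof.* Let $H$ be the recursive set of pairs $(e,k)\in\mathbb N^2$ such that the $e$-th Turing machine halts on empty input within $k$ steps.

(a) Take $Q=\{q,q'\}$, $n=2$, $\Sigma_0=\{q\}\times\mathbb V^2$ and $P=\Sigma\setminus(\{q'\}\times H)$. Let the only edge be $q\to q'$, performing $x_1:=e$. The least closed set is $\Sigma_0\cup(\{q'\}\times\{e\}\times\mathbb V)$. It belongs to $A$, and it is contained in $P$ iff machine $e$ never halts.

(b) Take one node, $n=1$ and $\Sigma_0=\{k\mid(e,k)\in H\}$. An invariant exists iff $\Sigma_0=\varnothing$, that is, iff machine $e$ never halts. $\square$

If a recursively enumerable $\Sigma_0$ is fixed rather than given as input, the first test in (4) is always decidable, because it compares the fixed linear set $\alpha(\Sigma_0)$ with $I$. Under that reading, the synthesis claims of [15], which assume $P\in A$, follow from Theorem 4.1 and Remark 4.3. By point (a), the decidability claims fail even under that reading.

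## 5 Co-Inductive Synthesis of Abstract Inductive Invariants

We return to an arbitrary transition system. Let $L\subseteq\wp(\Sigma)$ be closed under arbitrary intersections, and define

$$
\hat\mu(X)\triangleq\bigcup\{\phi\in L\mid\phi\subseteq X\},\qquad
\mathit{Av}(s)\triangleq\hat\mu(\Sigma\setminus\{s\}).
$$

Write $s\sqsubseteq s'$ if every member of $L$ that contains $s'$ also contains $s$. The following assumptions, adopted in [15], come from Padon et al. [13].

- **(A1)** $\sqsubseteq$ is a well-quasiorder: every infinite sequence of states has indices $i<j$ with $s_i\sqsubseteq s_j$.
- **(A2)** $\mathit{Av}(s)\in L$ for every state $s$.

Under (A2), for all $I\in L$ and $B\subseteq\Sigma$,

$$
\hat\mu(I\setminus B)=I\cap\bigcap_{s\in B}\mathit{Av}(s)\ \in L. \tag{5}
$$

Indeed, the intersection belongs to $L$, is contained in $I\setminus B$, and contains every member of $L$ that is contained in $I\setminus B$. Taking $I=\Sigma$ shows that (A2) amounts to $L$ being *disjunctive*, that is, closed under arbitrary unions.

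The *counterexamples to inductiveness* of $I$ form the set

$$
\mathrm{Bad}(I)\triangleq I\setminus\big(\widetilde{\mathsf{pre}}(I)\cap P\big).
$$

Thus $I$ is an inductive invariant iff $\Sigma_0\subseteq I$ and $\mathrm{Bad}(I)=\varnothing$. Consider the following nondeterministic scheme, which is an algorithm whenever its set operations and tests are effective.

> **Procedure Shrink**
>
> 1. Set $I:=\Sigma$.
> 2. If $\Sigma_0\not\subseteq I$, return "none".
> 3. If $\mathrm{Bad}(I)=\varnothing$, return $I$.
> 4. Choose a nonempty $B\subseteq\mathrm{Bad}(I)$, set $I:=\hat\mu(I\setminus B)$, and go to step 2.

Under (A2), identity (5) keeps $I$ in $L$ throughout. The two algorithms compared in [15] are the two extreme choices of $B$.

- With $B=\mathrm{Bad}(I)$, the update is $I:=\hat\mu(\widetilde{\mathsf{pre}}(I)\cap I\cap P)$. Since $I\in L$, this value equals $I$ iff $\mathrm{Bad}(I)=\varnothing$, so step 3 is a fixpoint test. This is [15, Algorithm 1], which instantiates an algorithm of Cousot [1].
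- With $B=\{s\}$, the update is $I:=I\cap\mathit{Av}(s)$, by (5). This is the algorithm of Padon et al. [13], reproduced as [15, Algorithm 2].

The reasoning behind the algorithm of [13], that discarding a counterexample loses no invariant, works for every $B$.

**Theorem 5.1.** *Let $L$ be closed under arbitrary intersections and satisfy* (A2)*. Every terminating run of Shrink returns the greatest inductive invariant in $L$ for $\langle\Sigma_0,P\rangle$ if $L$ contains an inductive invariant, and "none" otherwise. If* (A1) *holds, or if $L$ has no infinite strictly descending chain, then every run terminates, and so the two algorithms above give the same output.*

*Proof.* Let $J\in L$ be an inductive invariant. At step 4,

$$
\begin{aligned}
J\subseteq I
&\;\Rightarrow\; J\subseteq I\cap\widetilde{\mathsf{pre}}(I)\cap P
&&\text{[as }J\subseteq\widetilde{\mathsf{pre}}(J)\cap P\text{]}\\
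&\;\Rightarrow\; J\subseteq I\setminus B
&&\text{[as }B\subseteq\mathrm{Bad}(I)\text{]}\\
&\;\Rightarrow\; J\subseteq\hat\mu(I\setminus B)
&&\text{[as }J\in L\text{].}
\end{aligned}
$$

Hence $\Sigma_0\subseteq J\subseteq I$ throughout the run. So "none" is returned only if no such $J$ exists, and a set returned at step 3 is an inductive invariant in $L$ containing every such $J$.

Step 4 strictly decreases $I$, which gives termination when descending chains are finite. Now assume (A1) and suppose that a run is infinite, with successive values $I_i$ and choices $B_i$. Pick $s_i\in B_i$. For $i<j$, the set $I_j\in L$ contains $s_j$ but not $s_i$, so $s_i\not\sqsubseteq s_j$. This contradicts (A1). $\square$

## 6 Future Work

Theorem 4.1 bounds the number of states collected by Grow but not the size of their coordinates, so it does not determine the bit complexity of the problem. It also relies on best approximations and on finite height. For domains lacking both, the Monniaux problem can be undecidable: this is known for semilinear sets [3], and Monniaux has recently shown it for convex polyhedra and programs over linear arithmetic [11]. It would be interesting to know how far witness-based arguments extend to domains of infinite height that do have best approximations, where equality (3) still holds.
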